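# Common change point estimation in panel data when the likelihood is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ independent series of $n$ independent observations with a common break away from the ends of the sample. Let $H$ be the sum of the squared Hellinger distances between the pre- and post-break laws. We construct from ranks a criterion that asymptotically reproduces the likelihood ratio process of an oracle who knows all $2m$ laws. For regular parametric families, unknown to the statistician, it suffices that $nH/m\to\infty$, which is the signal condition of least squares. If the likelihood ratios are only assumed to have a bounded number of monotone pieces, it suffices that $nH/(m\log n)\to\infty$. No smoothness, moments or common supports are then needed, and for bounded $H$ with $nH\to\infty$ the condition is necessary. For monotone likelihood ratios with $H\ge\Delta$, we find the minimax dating error for all $m$ and $\Delta$. Up to constants, integer rounding and truncation at $n$, it is
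$$\frac1\Delta+\frac{m\log n}{n\Delta^2}+\frac{m^3}{n^3\Delta^4}.$$
In this class the break fraction is therefore consistently estimable if and only if $n\Delta\gg\sqrt{m\log n}+m^{3/4}$. Under either sufficient condition above, we also obtain confidence sets that require neither the model nor the asymptotic regime to be specified.

## 1 Introduction

Bai (2010) showed that pooling many series allows a common shift in their means to be dated accurately by least squares. Bhattacharjee, Banerjee and Michailidis (2017), henceforth BBM, compared this method with maximum likelihood and described a trade-off. Least squares needs no parametric model and works under their condition (SNR1), $n\|\mu_1-\mu_2\|^2/m\to\infty$. However, it uses only the means. Maximum likelihood responds to any change of parameter and has a smaller limiting variance for small breaks. It requires the correct family for every series, and was analysed under the stronger condition (SNR2), $\sqrt n\|\theta-\eta\|^2/m\to\infty$.

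We ask whether the accuracy of maximum likelihood is available without knowing the likelihood, and how much signal this takes. The difficulty is particular to panels. There are $m$ unknown likelihood ratios, each an infinite-dimensional parameter, and the errors made in estimating them accumulate. Moreover, $m$ may be far larger than $n$.

For regular families we show that the trade-off disappears asymptotically. A single rank procedure recovers the oracle likelihood under a condition of the form (SNR1). For piecewise monotone likelihood ratios, the cost of not knowing the model is exactly a factor $\log n$. For monotone likelihood ratios we also determine the optimal rate below this threshold.

For a single series, nonparametric and rank estimators were studied by Carlstein (1988), Dümbgen (1991) and Gombay and Hušková (1998). Ritov (1990) obtained efficient estimation with unknown distributions, and this is the closest predecessor of Theorem 3.1. In high dimensions, Wang and Shao (2023) date mean shifts under signals weaker than (SNR1). Zhao and Feng (2026) localize distributional changes, with guarantees expressed through the population version of their statistic. Hore and Ramdas (2026) give distribution-free confidence sets, which have bounded size when the true likelihood ratio is supplied. To our knowledge, neither the threshold for recovering the likelihood of a nonparametric panel nor the minimax rate above has been obtained before. Sources of individual techniques are credited where they are used.

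**Problem formulation.** The real variables $X_{kt}$, $1\le k\le m$, $1\le t\le n$, are independent. The law of $X_{kt}$ is $P_k$ for $t\le\nu$ and $Q_k$ for $t>\nu$. The break date $\nu$ belongs to $\mathcal T=\mathbb Z\cap[c^*n,(1-c^*)n]$ for a known $c^*\in(0,1/2)$. The laws, $\nu$ and $m$ may depend on $n$. Serial and cross-sectional dependence are not treated. The signal is
$$H=\sum_{k=1}^m h^2(P_k,Q_k),\qquad h^2(P,Q)=1-\int\sqrt{dP\,dQ}.$$
We use two alternative assumptions.

**(M$_r$)** For each $k$, the line can be cut into at most $r$ intervals on each of which $dQ_k/dP_k$, with values in $[0,\infty]$, is monotone. The intervals and directions are unknown and may depend on $k$.

**(R)** Each series follows one of finitely many fixed dominated families $\{p_\lambda\}$. For each family, $\lambda\mapsto\sqrt{p_\lambda}$ is an injective, continuously differentiable map from an open Euclidean set into $L^2$, with injective derivative. The pre- and post-break parameters $\theta_k,\eta_k$ lie in a fixed compact subset. The families are unknown.

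We write $\|\theta-\eta\|^2=\sum_k|\theta_k-\eta_k|^2$. For $0<\Delta\le m$, let $\mathcal P_r(\Delta)$ be the class of panels satisfying (M$_r$), $H\ge\Delta$ and $\nu\in\mathcal T$.

Both estimators use only comparisons within a series, with ties broken by independent uniform variables. They are trained on the ends of the sample. Put $N=\lfloor c^*n/4\rfloor$ and $J=\lfloor\log_2N\rfloor$. For $b=1,2,3$, *left block $b$* consists of the dates $(b-1)N<t\le bN$, and *right block $b$* of the corresponding dates $n+1-t$.

The *$b$th mixed sample* of series $k$ is formed by choosing, for each $t$ in left block $b$, either $X_{kt}$ or $X_{k,n+1-t}$ with an independent fair coin. The chosen value is labelled $-1$ or $+1$, respectively. We call the values in the first mixed sample *anchors*.

Section 2 gives the minimax rate, Section 3 the recovery of the likelihood, and Section 4 the confidence sets. All proofs are in Section 5.

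## 2 Least squares estimation from ranks

For $1\le j\le J$, let $A_{kj}$ and $B_{kj}$ be the smallest and largest of the first $2^j$ anchors of series $k$. Set $w_j=1$ for $j<J$ and $w_J=\sqrt J$. Let $\Phi_t\in\mathbb R^{2mJ}$ have the coordinates
$$(w_j2^j)^{1/2}\,I(X_{kt}\le A_{kj}),\qquad (w_j2^j)^{1/2}\,I(X_{kt}\ge B_{kj}).$$
Let $\hat d$ be the average of $\Phi_t$ over right block 2 minus its average over left block 2. Put $W_t=\langle\hat d,\Phi_t\rangle$, and let $\bar W$ be the average of $W_t$ over both blocks 3. Define
$$\hat\nu_{\rm LS}=\arg\max_{s\in\mathcal T}\sum_{3N<t\le s}(\bar W-W_t).$$
This is the least squares date for an upward step in $W_t$ centred at $\bar W$. Projection on a direction estimated from separate data is also used by Wang and Samworth (2018). Write
$$\rho=\frac1\Delta+\frac{m\log n}{n\Delta^2}+\frac{m^3}{n^3\Delta^4}.$$

**Theorem 2.1. Convergence rate.** *For every $\alpha\in(0,1)$ there are $C$ and $n_0$, depending only on $\alpha$ and $c^*$, such that for all $n\ge n_0$, $m\ge1$ and $0<\Delta\le m$,*
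$$\sup_{\mathcal P_1(\Delta)}P\big(|\hat\nu_{\rm LS}-\nu|\ge C\rho\big)\le\alpha .$$

**Theorem 2.2. Minimax lower bound.** *There are $c>0$ and $n_0$, depending only on $c^*$, such that for all $n\ge n_0$, $m\ge1$, $0<\Delta\le m$ and every estimator $\tilde\nu$,*
$$\sup_{\mathcal P_1(\Delta)}P\big(|\tilde\nu-\nu|\ge\lfloor c\min(\rho,n)\rfloor\big)\ge\tfrac14 .$$

**Discussion of Theorems 2.1 and 2.2.** The estimator does not use $\Delta$. Each term of $\rho$ dominates in its own range.

- For $n\Delta\ge m\log n$, the rate is $1/\Delta$, as for known laws.
- For $m/\sqrt{\log n}\le n\Delta\le m\log n$, the second term dominates. A monotone likelihood ratio can place its signal at any of about $\log n$ quantile scales, so each series acts like $\log n$ unknown parameters.
- For smaller $n\Delta$, the third term dominates. It comes from changes in rare events, and its lower bound uses only Bernoulli series.

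Since $\rho/n\to0$ exactly when $n\Delta/(\sqrt{m\log n}+m^{3/4})\to\infty$, this condition is necessary and sufficient for uniformly consistent estimation of $\nu/n$ over $\mathcal P_1(\Delta)$.

A related logarithm appears in the loss of Hellinger distance caused by quantizing a known likelihood ratio (Pensia, Jog and Loh, 2024).

## 3 Maximum likelihood estimation from ranks

For each series, the first $2^J-1$ anchors cut the line into $2^J$ *spacings*. A *tree* $T$ is a partition obtained from the whole line by repeatedly splitting a cell into two intervals with equally many spacings. Let $|T|$ be its number of cells.

Let $\mathrm{RSS}_k(T)$ be the within-cell sum of squares of the labels in the second mixed sample. Following the dyadic CART method (Donoho, 1997), choose
$$\hat T_k=\arg\min_T\{\mathrm{RSS}_k(T)+24|T|\}.$$
The constant 24 is convenient for the proof and has not been optimized. For $I\in\hat T_k$, set
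$$\hat p_k(I)=\frac{1+\#\{t\text{ in left block }3:X_{kt}\in I\}}{N+|\hat T_k|},$$
and define $\hat q_k(I)$ in the same way from right block 3. With $I_{kt}$ the cell containing $X_{kt}$, put
$$\hat L(s)=\prod_{k=1}^m\ \prod_{3N<t\le s}\frac{\hat p_k(I_{kt})}{\hat q_k(I_{kt})},\qquad \hat\nu_{\rm ML}=\arg\max_{s\in\mathcal T}\hat L(s).$$

Let $L(s)$ be the true likelihood of the date $s$ when all $P_k,Q_k$ are known. Write
$$Z(s)=L(s)/L(\nu),\qquad \hat Z(s)=\hat L(s)/\hat L(\nu),$$
with both set to zero outside $\mathcal T$. Let $\pi$ and $\hat\pi$ be the probability vectors on $\mathcal T$ proportional to $L$ and $\hat L$.

**Theorem 3.1. Recovery of the oracle likelihood.** *Consider any sequence of panels with $n\to\infty$ that satisfies one of the following conditions:*

*(a) assumption (R) holds and $n\|\theta-\eta\|^2/m\to\infty$, which under (R) is equivalent to $nH/m\to\infty$;*

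*(b) assumption (M$_r$) holds, with $r$ possibly depending on $n$, and $nH/(rm\log n)\to\infty$.*

*Then*
$$\max_{s\in\mathcal T}|\hat Z(s)-Z(s)|\stackrel P\to0, \tag{3.1}$$
$$\sum_{s\in\mathcal T}|\hat\pi(s)-\pi(s)|\stackrel P\to0, \tag{3.2}$$
*and $\limsup P(H|\hat\nu_{\rm ML}-\nu|>K)\le2e^{-K/4}$ for every $K>0$.*

No limit is assumed for $H$. By (3.2), for uniformly bounded losses, Bayes rules computed from $\hat\pi$ also attain the oracle's Bayes risk under the uniform prior on $\mathcal T$, up to $o(1)$.

**Corollary 3.2. Asymptotic distributions.** *Assume the conditions of Theorem 3.1.*

*(a) If $H\to\infty$, then $P(\hat\nu_{\rm ML}=\nu)\to1$.*

*(b) Suppose that $H\to0$ and that $u\mapsto Z(\nu+\lfloor u/H\rfloor)$ converges weakly, uniformly on compact sets, to an upper semicontinuous process with an almost surely unique maximizer. Then $H(\hat\nu_{\rm ML}-\nu)$ converges in law to that maximizer.*

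*(c) Suppose that $H\to c\in(0,\infty)$ and that the finite-dimensional laws of $j\mapsto Z(\nu+j)$ converge to those of a process on $\mathbb Z$ with an almost surely unique maximizer. Then $\hat\nu_{\rm ML}-\nu$ converges in law to that maximizer.*

**Theorem 3.3. Sharpness of the threshold.** *Fix $r\ge1$.*

*(a) Let $\Delta=\Delta_n$ be bounded, with $n\Delta\to\infty$. A statistic $\hat L$ satisfying (3.1) uniformly over $\mathcal P_r(\Delta)$ exists if and only if $n\Delta/(m\log n)\to\infty$.*

*(b) Let $r\ge2$ and $m\le n^{1-\beta}$ for a fixed $\beta\in(0,1)$. If $n\Delta\le\beta m\log n/384$, then no estimator of $\nu/n$ is uniformly consistent over $\mathcal P_r(\Delta)$.*

Thus, when $m\le n^{1-\beta}$, allowing one turning point removes the intermediate regimes of Section 2. Consistent dating is impossible below the order $m\log n$, and the whole oracle likelihood is available above it.

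### 3.1 Illustrative examples

**Example 3.1. Exponential families.** Any two members of a one-parameter natural exponential family satisfy (M$_1$). The family may differ between series. Bernoulli and Poisson rates may tend to zero at arbitrary speeds.

**Example 3.2. Zero-inflated Poisson data.** BBM use this model to exhibit breaks that leave the mean unchanged. It satisfies (R) on compact interior parameter sets. It also satisfies (M$_2$) without any parameter restriction, since the likelihood ratio is geometric on $\{1,2,\dots\}$.

**Example 3.3. Location shifts.** Cauchy errors with bounded locations satisfy (R), although they have no mean. Uniform errors of unit width satisfy (M$_1$), and shifts $|\delta_k|\le1$ give $H=\sum_k|\delta_k|$. Under condition (b), the dating error is then $O_P(1/\sum_k|\delta_k|)$. The least squares rate of BBM is $1/\sum_k\delta_k^2$.

**Example 3.4. Probit and Tobit models.** Suppose the covariates are i.i.d. from a fixed law with bounded support and nonsingular second moment, and the coefficients lie in a compact set. Encode each response–covariate pair as a real number by a fixed Borel injection. This preserves $L^2$ differentiability, so (R) holds.

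### 3.2 Connections to the results of BBM

The limits in Theorem 3.2 of BBM are derived from the known-parameter process $Z$, after the effect of parameter estimation is shown to be negligible. Suppose that (R) holds and that $Z$ has one of these limits, with a unique maximizer. Corollary 3.2 then gives $\hat\nu_{\rm ML}$ the same limit law as their maximum likelihood estimator. It does so without knowledge of the family, without sub-Gaussian conditions, and under a signal condition weaker than (SNR2) by a factor $\sqrt n$.

## 4 Adaptive inference for the change point

BBM construct confidence intervals by simulating from a fitted parametric model, so that the regime need not be known. Theorem 3.1 makes the model unnecessary as well. We use the likelihood ratio cutoff familiar from the Brownian case (see Siegmund, 1988):
$$\hat{\mathcal C}=\{s\in\mathcal T:\hat L(s)\ge c_\alpha\hat L(\hat\nu_{\rm ML})\},\qquad c_\alpha=1-\sqrt{1-\alpha}.$$

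**Theorem 4.1.** *Under the conditions of Theorem 3.1, for every $\alpha\in(0,1)$,*
$$\liminf P(\nu\in\hat{\mathcal C})\ge1-\alpha\qquad\text{and}\qquad \max_{s\in\hat{\mathcal C}}|s-\nu|=O_P(1/H).$$

## 5 Proofs

Unless stated otherwise, $C$ depends only on $c^*$, and $n$ is large. Note that $N\asymp2^J\asymp n$. We use three standard facts:

- $h^2$ is subadditive over products.
- $\|P-Q\|_1\le\sqrt8\,h(P,Q)$ and $\|P-Q\|_1^2\le\chi^2(P\|Q)$.
- A nonnegative supermartingale with initial mean $\mu$ reaches the level $y$ with probability at most $\mu/y$ (Ville's inequality).

### 5.1 Reduction to the unit interval

Fix a series. Let $M$ denote both $(P+Q)/2$ and its distribution function, and put
$$f=\frac{dQ-dP}{dQ+dP},\qquad g=f\circ M^{-1}.$$
If $U$ is the tie-breaking variable of $X$, set $V=M(X-)+U\,M(\{X\})$. Under $M$, the variable $V$ is uniform and $X=M^{-1}(V)$ almost surely. Hence $V$ has density $1-g$ under $P$ and $1+g$ under $Q$.

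This transformation preserves the tie-broken ranks and the likelihood ratios. In the upper bounds we may therefore assume that the data lie in $[0,1]$ and have densities $1\mp g_k$, where $|g_k|\le1$ and $\int g_k=0$. Under (M$_r$), $g_k$ has at most $r$ monotone pieces. A mixed sample consists of i.i.d. pairs $(V_i,Y_i)$ with $V_i$ uniform and $E(Y_i\mid V_i)=g_k(V_i)$.

Write $\gamma_k=\int g_k^2$. Since $h^2(P_k,Q_k)=1-\int(1-g_k^2)^{1/2}$,
$$H\le\sum_k\gamma_k\le2H. \tag{5.1}$$

### 5.2 Proof of Theorem 2.1

**Step 1: a bound given the anchors.** Condition on the anchors. Let $d$ be the change in the mean of $\Phi_t$, and let $\Sigma$ be the sum of its pre- and post-break covariance matrices. Put $\delta=\langle\hat d,d\rangle$ and $\sigma^2=\hat d'\Sigma\hat d$. Then
$$E\delta=|d|^2,\qquad \operatorname{Var}\delta=d'\Sigma d/N,\qquad E\sigma^2=v:=d'\Sigma d+\operatorname{tr}(\Sigma^2)/N.$$

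Condition also on $\hat d$, and suppose $\delta>0$. The remaining $W_t$ are independent, with variances at most $\sigma^2$, and their mean rises by $\delta$ at the break. With probability at least $1-4\sigma^2/(N\delta^2)$, $\bar W$ is within $\delta/4$ of the midpoint of the two means.

On that event, an error of size $j$ requires the centred sum of the $j$ intervening $W_t$ to be at least $j\delta/4$ in absolute value. By the Hájek–Rényi inequality, this occurs for some $j\ge x$ with probability at most $64\sigma^2/(x\delta^2)$. Also, $P(\delta<|d|^2/2)\le4v/(N|d|^4)$. Errors cannot exceed $n$, so for every $x>0$,
$$P(|\hat\nu_{\rm LS}-\nu|\ge x\mid\text{anchors})\le\frac{Cv}{x|d|^4}. \tag{5.2}$$

**Step 2: the signal retained by the thresholds.** For one series, let $\Gamma(u)=|\int_0^ug|$. Since $g$ is monotone, $\Gamma$ is concave and vanishes at 0 and 1. For $j\ge1$ it follows that
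$$\min(2^ju,1-u)\,\Gamma(2^{-j})\le\Gamma(u)\le\max(2,2^ju)\,\Gamma(2^{-j}). \tag{5.3}$$
Set $a_j=2^{j/2}\Gamma(2^{-j})$ and $b_j=2^{j/2}\Gamma(1-2^{-j})$, and define
$$D=\sum_{k,j}w_j(a_{kj}^2+b_{kj}^2).$$

Replacing $g$ by $-g$ if necessary, take $g$ nondecreasing. Its negative part $g^-$ is nonincreasing, and $ug^-(u)\le\Gamma(u)$. Therefore
$$\int_{2^{-j}}^{2^{1-j}}(g^-)^2\le a_j^2,\qquad \int_0^{2^{-J}}(g^-)^2\le\int_0^{2^{-J}}g^-=\max_{u\le2^{-J}}\Gamma(u)\le2^{1-J/2}a_J.$$
The same bounds hold for $g^+$ at the other end of the interval, with $b_j$ in place of $a_j$. Summing over $k$, and using (5.1) and Cauchy–Schwarz, gives $\Delta\le D+2^{1-J/2}(2mD/\sqrt J)^{1/2}$. Hence
$$D\ge\min\Big\{\frac\Delta2,\ \frac{2^J\sqrt J\,\Delta^2}{32m}\Big\}. \tag{5.4}$$

The coordinates of $d$ have absolute values $2(w_j2^j)^{1/2}\Gamma(A_j)$ and $2(w_j2^j)^{1/2}\Gamma(B_j)$. For $\zeta\in(0,1)$, the event $\min(2^jA_j,1-A_j)<\zeta$ has probability at most $2\zeta$, as does its mirror image for $B_j$. By Markov's inequality, the indices at which these events occur carry more than half of $D$ with probability at most $4\zeta$. Thus (5.3) gives
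$$P(|d|^2<2\zeta^2D)\le4\zeta. \tag{5.5}$$

**Step 3: the noise.** The matrix $\Sigma$ is block diagonal over the series. The two densities sum to 2, so each block is at most twice the Lebesgue Gram matrix of that series' features. In the positive semidefinite order, it is therefore at most $4\operatorname{diag}(G^A,G^B)$, where $G^A$ and $G^B$ are the Gram matrices of the lower and upper features.

Put $R_j=2+2^jA_j$. All moments of $R_j$ are bounded uniformly in $j$, because $P(2^jA_j>y)\le e^{-y}$. For the lower features,
$$0\le G^A_{ij}\le(w_iw_j)^{1/2}2^{-|i-j|/2}R_{i\vee j},\qquad |d^A_j|\le2w_j^{1/2}R_ja_j.$$
Since $a_J^2\le2^{-J}$, it follows that
$$E\operatorname{tr}\{(G^A)^2\}\le C\sum_jw_j^2\le CJ,$$
$$E\,(d^A)'G^Ad^A\le C\sum_jw_j^2a_j^2\le C\Big(\sum_jw_ja_j^2+J2^{-J}\Big).$$
The upper features are treated symmetrically, so $Ev\le C(D+mJ/n)$. By (5.2) and (5.5),
$$P(|\hat\nu_{\rm LS}-\nu|\ge x)\le4\zeta+\frac{C}{x\zeta^4}\Big(\frac1D+\frac{mJ}{nD^2}\Big).$$
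By (5.4), the bracket is at most $C\rho$. Take $\zeta=\alpha/8$ and let $x$ be a sufficiently large multiple of $\rho$. ∎

### 5.3 Proof of Theorem 2.2

Write $S=n\Delta$. We first construct a prior that will also be used in Section 5.6.

**A prior on quantile scales.** Suppose $S\le Km\log n$ for a fixed $K$. Set
$$\ell=\lfloor\tfrac12\log_2n\rfloor,\qquad a^2=768K,\qquad \epsilon=\frac{192S}{a^2m\ell}\le\frac12.$$
For $1\le i\le\ell$, let $\psi_i(x)=2^{i/2}\{I(x\le2^{-i})-2^{-i}\}$. Let $P_k$ be uniform on $[0,1]$, and give $Q_k=Q_{k,\xi}$ the density $1+f_k$, where
$$f_k=an^{-1/2}\sum_{i\le\ell}\xi_{ki}\psi_i$$
and the $\xi_{ki}$ are i.i.d. Bernoulli$(\epsilon)$. Each $f_k$ is nonincreasing, and $|f_k|\le4an^{-1/4}\le1/2$.

The Gram matrix $G$ of the $\psi_i$ satisfies $0\le G_{ii'}\le2^{-|i-i'|/2}$, so its row sums are at most 6. Also,
$$\Big\|\sum_ic_i\psi_i\Big\|_2^2\ge\frac18\sum_ic_i^2.$$
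Indeed, the function jumps by $2^{i/2}|c_i|$ at $2^{-i}$ and is constant on the two adjacent dyadic intervals. These contribute at least $c_i^2/4$, and each interval is used at most twice.

Write $|\cdot|$ for the number of nonzero entries of a vector. As all densities lie in $[1/2,3/2]$,
$$h^2(Q_{k,\xi},Q_{k,\xi'})\ge\frac{a^2|\xi_k-\xi_k'|}{96n},\qquad \chi^2(Q_{k,\xi}\|Q_{k,\xi'})\le\frac{12a^2|\xi_k-\xi_k'|}{n}. \tag{5.6}$$
Taking $\xi'=0$ shows that $H\ge\Delta$ whenever $|\xi|\ge m\ell\epsilon/2$. By Chebyshev's inequality, the prior gives $\mathcal P_1(\Delta)$ probability at least $1-a^2/(48S)$.

**Reduction to two dates.** Put $j=2\lfloor c\min(\rho,n)\rfloor$. We may assume $j>0$. For small $c$, the dates $\nu_0=\lfloor n/2\rfloor$ and $\nu_0-j$ lie in $\mathcal T$.

It suffices to find a prior that gives the class probability at least $7/8$, and whose mixture laws at these dates are within $1/4$ in total variation. Under one of the mixtures, any estimator then errs by at least $j/2$ with probability at least $3/8$. The supremum over the class is thus at least $1/4$. Let $S_0$ be a large absolute constant.

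**Case 1: $S\le S_0$, or the first term of $\rho$ is the largest.** Then $j\Delta\le2c\max(3,S_0)$. Take $P_1$ uniform on $[0,1]$ and $Q_1$ uniform on $[\Delta,1+\Delta]$, with no change in the other series. We have $H=\Delta$, and the total variation distance is at most $j\Delta\le1/4$ for small $c$.

**Case 2: $S>S_0$ and the second term is the largest.** Then $S\le m\log n$, and we use the prior above with $K=1$. We apply the second moment method (Ingster and Suslina, 2003) conditionally on the data $\mathcal D$ after $\nu_0$, whose law is the same under both mixtures.

Let $\xi,\xi'$ be conditionally independent draws from the posterior given $\mathcal D$. The pairs $(\xi_k,\xi_k')$ are independent over $k$. The divergence of the mixture at $\nu_0-j$ from that at $\nu_0$ satisfies
$$1+\chi^2=E\prod_k\Big(1+\frac{a^2}n\langle\xi_k,G\xi_k'\rangle\Big)^j\le\prod_kE\,e^{u\langle\xi_k,G\xi_k'\rangle},\qquad u=\frac{a^2j}{n}.$$

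Fix $k$ and drop it from the notation. For $F\subset\{1,\dots,\ell\}$, let $\varpi_F=P(\xi_F\equiv1\mid\mathcal D)$. Given $\xi_{F^c}$, let $q_1$ and $q_0$ be the densities of this series' part of $\mathcal D$ when $\xi_F\equiv1$ and $\xi_F\equiv0$. Revealing $\xi_{F^c}$ can only increase the second moment of the posterior probability. Hence, by (5.6),
$$E\varpi_F^2\le\frac{\epsilon^{2|F|}}{(1-\epsilon)^{|F|}}\max_{\xi_{F^c}}\int\frac{q_1^2}{q_0}\le(2e^{12a^2}\epsilon^2)^{|F|}.$$
With $\epsilon_1=\min(1,\sqrt2e^{6a^2}\epsilon)$, Cauchy–Schwarz gives
$$P(\xi_F\equiv1,\ \xi'_{F'}\equiv1)=E\varpi_F\varpi_{F'}\le\epsilon_1^{|F|+|F'|}.$$

On binary vectors, $e^{u\langle\xi,G\xi'\rangle}$ is a multilinear polynomial with nonnegative coefficients. Its expectation is therefore at most that for independent Bernoulli$(\epsilon_1)$ entries. Take $c$ so small that $u\le1/12$. Using $e^y\le1+2y$ on $[0,1]$, integration over $\xi'$ gives at most $e^{12\epsilon_1u|\xi|}$. Integration over $\xi$ then gives at most $e^{24\ell\epsilon_1^2u}$. Consequently,
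$$1+\chi^2\le\exp\Big(\frac{Cjn\Delta^2}{m\log n}\Big)\le e^{Cc},$$
which suffices for small $c$.

**Case 3: $S>S_0$ and the third term is the largest.** Then $S\le m$. We hide rare changes among more frequent events that do not change, as in the closeness testing bounds of Valiant (2011) and Chan et al. (2014). Put $p=8\Delta/m$ and $\lambda=np\le8$. Independently, let each series be

- Bernoulli$(1/n)$ throughout, with probability $1/2$;
- Bernoulli$(p)$ before the break and zero afterwards, with probability $1/4$;
- zero before the break and Bernoulli$(p)$ afterwards, with probability $1/4$.

A changing series has $h^2\ge p/2$. So $H\ge\Delta$ with probability at least $1-4/m\ge7/8$.

When the date is $s$, the probability that a series has its ones exactly on a set $O$ of size $i$ is
$$\tfrac12n^{-i}(1-1/n)^{n-i}+\tfrac14p^i\,b_s(O),$$
where
$$b_s(O)=(1-p)^{s-i}I(O\subset[1,s])+(1-p)^{n-s-i}I(O\subset(s,n]).$$
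This probability is at least $n^{-i}/8$. Let $\mathcal W=(\nu_0-j,\nu_0]$ and $u=j/n$. Direct comparison gives
$$|b_{\nu_0}(O)-b_{\nu_0-j}(O)|\le\begin{cases}\lambda^2u,&i=0,\\ \lambda u,&i\ge1,\ O\cap\mathcal W=\emptyset,\\ \lambda,&i=1,\ O\subset\mathcal W,\\ 1,&i\ge2,\ O\cap\mathcal W\ne\emptyset.\end{cases}$$
There are at most $n^i/i!$ sets of size $i$, and at most $un^i/(i-1)!$ of them meet $\mathcal W$. The $\chi^2$ divergence for one series is thus at most
$$\lambda^4u^2+\lambda^2u^2\sum_{i\ge1}\frac{\lambda^{2i}}{i!}+\lambda^4u+u\sum_{i\ge2}\frac{\lambda^{2i}}{(i-1)!}\le C\lambda^4u.$$
For the panel, $1+\chi^2\le\exp(Cjn^3\Delta^4/m^3)\le e^{Cc}$. ∎

### 5.4 Proof of Theorem 3.1

For a tree $T$, let $\bar g$ be the cellwise average of $g_k$. Define
$$e_k(T)=\int(g_k-\bar g)^2,\qquad \kappa_k=E\min_T\{e_k(T)+|T|/n\},$$
where the expectation is over the anchors. The first lemma follows the penalization method of Barron, Birgé and Massart (1999). We prove it because the threshold requires a version with no logarithmic factor.

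**Lemma 5.1.** $E\{e_k(\hat T_k)+|\hat T_k|/n\}\le C\kappa_k$.

*Proof.* Condition on the anchors and drop $k$. For the second mixed sample, put $\mathbf g=(g(V_i))_{i\le N}$ and $\varepsilon=Y-\mathbf g$. Let $\Pi$ be the projection onto vectors constant on the cells of $T$, and put $B=|\mathbf g-\Pi\mathbf g|^2$. Then $\hat T$ minimizes
$$\Psi(T)=B+2\langle\mathbf g-\Pi\mathbf g,\varepsilon\rangle-|\Pi\varepsilon|^2+24|T|,$$
and $E\Psi(T)\le Ne(T)+24|T|$.

Given the $V_i$, the errors are independent and sub-Gaussian with variance factor 1. Hence
$$E(e^{-\langle\mathbf g-\Pi\mathbf g,\varepsilon\rangle/2}\mid V)\le e^{B/8},\qquad E(e^{|\Pi\varepsilon|^2/4}\mid V)\le2^{|T|/2}.$$
By Cauchy–Schwarz,
$$E(e^{-\Psi(T)/8}\mid V)\le e^{-B/16}\,2^{|T|/4}e^{-3|T|}.$$

Let $N_I$ be the number of sample points in the cell $I$, and let $v_I\le1$ be the variance of $g$ on $I$. Given the cell memberships, form $\lfloor N_I/2\rfloor$ disjoint pairs in each cell. Then $B$ is at least the sum over all pairs of $\{g(V)-g(V')\}^2/2$. These terms are independent, lie in $[0,2]$, and have mean $v_I$.

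Use $e^{-y/16}\le1-y/18$ on $[0,2]$ and $e^{-y/36}\le1-y/37$ on $[0,1]$. As $e(T)=\sum_I|I|v_I$, we get
$$Ee^{-B/16}\le e^{|T|/36}\,Ee^{-\sum_Iv_IN_I/36}\le e^{|T|/36-Ne(T)/37}.$$
Therefore
$$E\exp\{Ne(T)/37+|T|-\Psi(T)/8\}\le5^{-|T|}.$$
At most $4^{i-1}$ trees have $i$ cells, so these bounds sum to at most one. Jensen's inequality yields
$$E\{Ne(\hat T)/37+|\hat T|\}\le E\Psi(\hat T)/8\le\min_T\{Ne(T)/8+3|T|\}.$$
Now average over the anchors. ∎

**Lemma 5.2.** *Under (M$_r$), $\kappa_k\le C\{\epsilon\gamma_k+r\log n/(\epsilon n)\}$ for all $\epsilon\in(0,1]$.*

*Proof.* Choose at most $2r+1$ knots, including 0 and 1, between which $g$ is monotone and of constant sign. Mark the spacings that contain knots. Build $T$ by splitting a cell of $i\ge2$ spacings whenever its distance from a marked spacing, measured in spacing indices, is less than $i/\epsilon$. At most $Cr/\epsilon$ cells are split at each depth, so $|T|\le CrJ/\epsilon$.

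Let $I(x)$ be the cell containing $x$. For every knot $z$, it has at most $1+\epsilon n_{x,z}$ spacings, where $n_{x,z}$ counts the anchors between $x$ and $z$.

Let $R^+$ be the supremum over $i\ge1$ of $2^J/i$ times the distance from $x$ to the $i$th anchor on its right, or to 1 if there is no such anchor. Define $R^-$ similarly on the left. A binomial Chernoff bound gives $P(R^\pm>y)\le\sum_{i\ge1}e^{-iy/16}$ for $y\ge4$. We also have
$$|I(x)|\le2^{-J}(R^++R^-)(1+\epsilon n_{x,z}),\qquad (En_{x,z}^2)^{1/2}\le1+2^J|x-z|.$$
By Cauchy–Schwarz,
$$E|I(x)|\le C(\epsilon|x-z|+1/n). \tag{5.7}$$
In particular, cells containing knots contribute at most $Cr/n$ to $Ee(T)$.

Every other cell lies between two consecutive knots $z<z'$. Suppose $g^2$ is nonincreasing there, the other case being symmetric. Let $\mu=-d(g^2)$ on $(z,z')$, a measure of mass at most one. As $g$ has constant sign, its squared oscillation on a cell $I$ is at most $\mu(I)$. By (5.7), these cells contribute at most
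$$\int E|I(x)|\,\mu(dx)\le C\epsilon\int(x-z)\,\mu(dx)+\frac Cn\le C\epsilon\int_z^{z'}g^2+\frac Cn.$$
Sum over the pieces. ∎

**Lemma 5.3.** *Under (R), $H\asymp\|\theta-\eta\|^2$, and for each $\epsilon>0$ there is $C_\epsilon$ such that $\kappa_k\le\epsilon\gamma_k+C_\epsilon/n$. The constants may depend on the families and the compact parameter sets.*

*Proof.* We first show that the functions $g/|\theta-\eta|$, for $\theta\ne\eta$ in one compact parameter set, form a relatively compact subset of $L^2[0,1]$ whose closure excludes zero.

Take a sequence of parameter pairs, with densities $p_i,q_i$. Pass to a subsequence along which the parameters converge and the densities converge almost everywhere. Let $\bar p_i=(p_i+q_i)/2\to\bar p$, with distribution functions $M_i\to M$. Along a further subsequence,
$$\frac{\sqrt{q_i}-\sqrt{p_i}}{|\theta_i-\eta_i|}$$
has a nonzero limit in $L^2$. This follows from injectivity if the two parameter limits differ, and from continuous differentiability with injective derivative if they agree. The limit vanishes on $\{\bar p=0\}$. In the second case this holds because $\sqrt{p_\lambda}\ge0$ and the limiting parameter is interior.

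Put $F_i=(q_i-p_i)/\{(q_i+p_i)|\theta_i-\eta_i|\}$. Then $F_i\sqrt{\bar p_i}$ is the preceding quotient multiplied by $(\sqrt{p_i}+\sqrt{q_i})/\sqrt{2(p_i+q_i)}$. This factor lies in $[2^{-1/2},1]$ and converges on $\{\bar p>0\}$. Hence $F_i\sqrt{\bar p_i}\to F\sqrt{\bar p}$ in $L^2$ for some nonzero $F\in L^2(M)$.

For bounded continuous $F_0$, we have $F_0\circ M_i^{-1}\to F_0\circ M^{-1}$ in $L^2[0,1]$, and
$$\|(F_i-F_0)\circ M_i^{-1}\|_2\to\|F-F_0\|_{L^2(M)}.$$
Such $F_0$ are dense in $L^2(M)$, so $F_i\circ M_i^{-1}\to F\circ M^{-1}\ne0$. This proves the claim, and (5.1) gives $H\asymp\|\theta-\eta\|^2$.

By compactness, every $g_k/\sqrt{\gamma_k}$ with $\gamma_k>0$ is within $\sqrt\epsilon/2$ in $L^2$ of a function with Lipschitz constant at most some $\Lambda_\epsilon$. Take the tree consisting of all $2^i$ cells at depth $i\le J$. Their lengths have beta distributions, which gives $E\sum_I|I|^3\le6\cdot4^{-i}$. Thus
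$$Ee_k(T)\le\gamma_k(\epsilon/2+12\Lambda_\epsilon^24^{-i}).$$
Choose $i$, depending on $\epsilon$, to make this at most $\epsilon\gamma_k$. The finitely many $n$ with $J<i$ are absorbed in $C_\epsilon$. ∎

**Completion of the proof.** By Lemmas 5.2 and 5.3, either hypothesis of the theorem implies $\kappa:=\sum_k\kappa_k=o(H)$ and $nH\to\infty$.

**Step 1: an auxiliary model.** Let $\tilde P_k,\tilde Q_k$ have densities $\hat p_k(I)/|I|$ and $\hat q_k(I)/|I|$ on each $I\in\hat T_k$. Then $\hat Z$ is the exact likelihood ratio process for these laws. Let $p_k,q_k$ be the vectors of true cell probabilities, and put
$$\mathcal E=\sum_k\{h^2(P_k,\tilde P_k)+h^2(Q_k,\tilde Q_k)+\chi^2(p_k\|\hat p_k)+\chi^2(q_k\|\hat q_k)\}.$$

The blocks 3 are independent of $\hat T_k$, and $E\{1+\mathrm{Bin}(N,p)\}^{-1}\le1/\{(N+1)p\}$. Each $\chi^2$ term therefore has conditional mean at most $|\hat T_k|/N$.

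For $x,y\in[-1,1]$,
$$(\sqrt{1+x}-\sqrt{1+y})^2\le2|x-y|(|x|+|y|),$$
as one checks separately for $|x|+|y|\ge1/2$ and $|x|+|y|<1/2$. Hence the squared Hellinger distance between $1\pm g_k$ and its cellwise average is at most $2\{e_k(\hat T_k)\gamma_k\}^{1/2}$. By the triangle inequality, Lemma 5.1 and Cauchy–Schwarz,
$$E\mathcal E\le C(\sqrt{\kappa H}+\kappa)=o(H).$$
Choose $\epsilon_n\to0$ such that $P(\mathcal E\le\epsilon_nH)\to1$. From now on, condition on the training data and work on this event.

**Step 2: distant dates.** Put $\tilde h_k=h(\tilde P_k,\tilde Q_k)$. By Cauchy–Schwarz,
$$\sum_Iq_k\sqrt{\hat p_k/\hat q_k}=1-\tilde h_k^2+\sum_I(q_k-\hat q_k)\big(\sqrt{\hat p_k/\hat q_k}-1\big)\le1-\tfrac12\tilde h_k^2+\chi^2(q_k\|\hat q_k).$$
Minkowski's inequality gives $(\sum_k\tilde h_k^2)^{1/2}\ge\sqrt H-\sqrt{2\mathcal E}$. The product over $k$ of the left side of the display is therefore at most $e^{-H/4}$ for large $n$.

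Thus $e^{jH/4}\hat Z(\nu+j)^{1/2}$, $j\ge0$, is a supermartingale. The same holds to the left of $\nu$, and for $Z$ in place of $\hat Z$. Ville's inequality gives, for $K,y>0$,
$$P\Big(\max_{|s-\nu|>K/H}\hat Z(s)\ge y\Big)\le2y^{-1/2}e^{-K/4}, \tag{5.8}$$
and likewise for $Z$. Taking $y=1$ proves the tail bound for $\hat\nu_{\rm ML}$.

**Step 3: nearby dates.** Let $\mathsf p,\mathsf q,\tilde{\mathsf p},\tilde{\mathsf q}$ be the joint densities of one cross-section $X_t$ under the four product laws. For a density $f$, write
$$\Lambda_j(f)=\prod_{t=\nu+1}^{\nu+j}\frac{f(X_t)}{\mathsf q(X_t)}.$$
For any two densities $f,f'$,
$$P\Big(\max_{j\le j_0}|\Lambda_j(f)-\Lambda_j(f')|>y\Big)\le y^{-1}\|f^{\otimes j_0}-f'^{\otimes j_0}\|_1\le y^{-1}\sqrt{8j_0}\,h(f,f'). \tag{5.9}$$
To see this, let $F_j$ be the event that the first crossing occurs at $j$. Then $yP(F_j)\le\int_{F_j}|f^{\otimes j}-f'^{\otimes j}|$. Extending the integral to $j_0$ coordinates can only increase it, and the $F_j$ are disjoint.

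Now $Z(\nu+j)=\Lambda_j(\mathsf p)$ and $\hat Z(\nu+j)=\Lambda_j(\tilde{\mathsf p})/\Lambda_j(\tilde{\mathsf q})$ for $\nu+j\in\mathcal T$. For $j_0=\lfloor K/H\rfloor$, we have $j_0\mathcal E\le K\epsilon_n$. By (5.9), both $\Lambda_j(\tilde{\mathsf p})-\Lambda_j(\mathsf p)$ and $\Lambda_j(\tilde{\mathsf q})-1$ tend to zero in probability, uniformly in $j\le j_0$.

Since $\max Z=O_P(1)$, so does $\hat Z(\nu+j)-Z(\nu+j)$. The left side of $\nu$ is symmetric. Combining this with (5.8) and letting $K\to\infty$ proves (3.1).

**Step 4: posteriors.** Put $r_n=\max(1,1/H)$. By Step 2, with probability at least $1-4/y$, both processes are bounded everywhere by $y^2e^{-|s-\nu|H/2}$. On that event,
$$\sum_s|\hat Z(s)-Z(s)|\le2Kr_n\max|\hat Z-Z|+Cy^2e^{-K/2}r_n.$$
The left side is therefore $o_P(r_n)$.

Fix $\zeta\in(0,1)$. Since $nH\to\infty$, $\mathcal T$ contains at least $\zeta/H$ dates on one side of $\nu$. Apply (5.9), or its mirror image, to $\mathsf p$ and $\mathsf q$. With probability at least $1-2\sqrt{8\zeta}$, we get $Z\ge1/2$ on the nearest $\lfloor\zeta/H\rfloor$ of these dates, and hence $\sum_sZ(s)\ge\zeta r_n/2$. Since $\sum|\hat\pi-\pi|\le2\sum|\hat Z-Z|/\sum Z$, (3.2) follows. ∎

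### 5.5 Proofs of Corollary 3.2 and Theorem 4.1

The sequence $H(\hat\nu_{\rm ML}-\nu)$ is tight, which proves part (a) of the corollary. By (3.1), $Z(\hat\nu_{\rm ML})\ge\max Z-o_P(1)$. Parts (b) and (c) follow from the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). It states that, under weak convergence on compact sets to an upper semicontinuous process with a unique tight maximizer, tight approximate maximizers converge in law to that maximizer.

The two halves of $Z$ are independent nonnegative supermartingales started at one. Hence $P(\max Z\le y)\ge(1-1/y)^2$ for $y>1$. The event $\nu\in\hat{\mathcal C}$ is the event $\max\hat Z\le1/c_\alpha$. Using (3.1) and letting $y\uparrow1/c_\alpha$ gives asymptotic coverage at least $(1-c_\alpha)^2=1-\alpha$. Every $s\in\hat{\mathcal C}$ has $\hat Z(s)\ge c_\alpha$, so (5.8) gives the bound on the size. ∎

### 5.6 Proof of Theorem 3.3

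**Proof of (a).** Theorem 3.1 holds along every sequence of panels in the class, which gives sufficiency.

For necessity, suppose that $S=n\Delta\le Km\log n$ along a subsequence and that some statistic satisfies (3.1) uniformly. Constants may now depend on $K$ and $\sup_n\Delta_n$. Use the prior on quantile scales from Section 5.3, which gives the class probability tending to one. Fix $\nu=\lfloor n/2\rfloor$ and $j=\lceil1/\Delta\rceil=o(n)$.

Let $\xi$ generate the data, and let $\xi'$ be a conditionally independent posterior draw. The pairs $(\xi,\text{data})$ and $(\xi',\text{data})$ have the same law. The statistic therefore approximates both oracle processes, so
$$Z_\xi(\nu-j)-Z_{\xi'}(\nu-j)\stackrel P\to0. \tag{5.10}$$

The observations up to $\nu$ are uniform and independent of $(\xi,\xi')$. With $Q_\xi=\bigotimes_kQ_{k,\xi}$, the variable $Z_\xi(\nu-j)$ is the density of $Q_\xi^{\otimes j}$ evaluated at the last $j$ of them. Moreover,
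$$EZ_\xi(\nu-j)^2\le Ee^{6a^2j|\xi|/n}\le e^{Cj\Delta}=O(1).$$
Thus (5.10) holds in $L^1$, which means that $E\|Q_\xi^{\otimes j}-Q_{\xi'}^{\otimes j}\|_1\to0$. It follows that $j\sum_kh^2(Q_{k,\xi},Q_{k,\xi'})\to0$ in probability. By (5.6), $|\xi-\xi'|/S\to0$ in probability. This ratio has a bounded second moment, so $E|\xi-\xi'|=o(S)$.

On the other hand, fix a coordinate $(k,i)$ and reveal all the others. Let $q_0,q_1$ be the two possible densities of the data. By (5.6) and the inequality $\int\min(q_0,q_1)\ge1/\{2(1+\chi^2(q_1\|q_0))\}$,
$$P(\xi_{ki}\ne\xi_{ki}')=2E\operatorname{Var}(\xi_{ki}\mid\text{data})\ge E\int\min\{\epsilon q_1,(1-\epsilon)q_0\}\ge\tfrac12e^{-12a^2}\epsilon.$$
Summing over the $m\ell$ coordinates gives $E|\xi-\xi'|\ge cS$ for some $c>0$, a contradiction.

**Proof of (b).** Divide $[0,1]$ into $1/w=\lceil2n/(\beta\log n)\rceil$ equal intervals. For each $k$, choose one of them, $I_k$, uniformly and independently. Let $P_k$ be uniform, and let $Q_k$ have density $1+\{I(x\in I_k)-w\}/2$. Then (M$_2$) holds, and
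$$H\ge\frac{mw}{96}\ge\frac{\beta m\log n}{384n}\ge\Delta.$$
For any break date, the divergence of the mixture from the law of an entirely uniform panel satisfies
$$1+\chi^2\le(1+we^{nw})^m\le\exp(n^{-\beta/2}\log n)\to1.$$
The mixtures at the two ends of $\mathcal T$ are therefore asymptotically indistinguishable, which rules out uniform consistency. ∎

## References

Bai, J. (2010). Common breaks in means and variances for panel data. *J. Econometrics* 157.

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113.

Bhattacharjee, M., Banerjee, M. and Michailidis, G. (2017). Common change point estimation in panel data from the least squares and maximum likelihood viewpoints. arXiv:1708.05836.

Carlstein, E. (1988). Nonparametric change-point estimation. *Ann. Statist.* 16.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proc. SODA*.

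Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* 25.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.* 19.

Gombay, E. and Hušková, M. (1998). Rank based estimators of the change-point. *J. Statist. Plann. Inference* 67.

Hore, R. and Ramdas, A. (2026). Conformal changepoint localization. arXiv:2602.06267.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Pensia, A., Jog, V. and Loh, P.-L. (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inform. Theory* 70.

Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. *Ann. Statist.* 18.

Siegmund, D. (1988). Confidence sets in change-point problems. *Internat. Statist. Rev.* 56.

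Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, R. and Shao, X. (2023). Dating the break in high-dimensional data. *Bernoulli* 29.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. B* 80.

Zhao, P. and Feng, L. (2026). Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380.
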